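# A short proof of Heisenberg-limited ansatz-free Hamiltonian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Ma, Gong, Ye, Tong, Flammia and Yelin proved that a Hamiltonian with $M$ unknown, possibly nonlocal Pauli terms can be learned to precision $\epsilon$ from forward evolution of total duration $\widetilde{\mathcal O}(M^2/\epsilon)$. The known proofs either find the terms and then measure them one by one, or call on sparse state tomography. In this work we give a proof that uses only histograms of one Bell-sampling experiment. The square root of a histogram gives the magnitudes of all coefficients of the current error. Adding one such estimate and subtracting the next halves the error, whatever the signs are. The analysis rests on a norm inequality and the Chernoff–Hoeffding bound. It gives total evolution time $\mathcal O(M\log(M/\delta)/\epsilon)$ at failure probability $\delta$, and it retains the robustness to state-preparation-and-measurement errors. The same iteration proves the ancilla-free version of the theorem.

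## I. Introduction

Calibrating a quantum device or validating a simulator requires inferring its interactions from its dynamics. The best possible dependence of the total evolution time on the precision $\epsilon$ is the Heisenberg limit $1/\epsilon$. For many-body systems, this limit was first reached under locality assumptions [2–4]. Early algorithms without such assumptions either needed time reversal [5] or had a worse dependence on $\epsilon$ [5, 6].

Hu et al. [1] removed these restrictions. They consider an $n$-qubit Hamiltonian

$$
H=\sum_{P\in\mathcal S}\mu_P P,\qquad |\mathcal S|\le M,\qquad |\mu_P|\le 1, \tag{1}
$$

where $\mathcal S$ is an unknown set of non-identity Pauli strings of arbitrary weight. Their main theorem learns every coefficient to error $\epsilon$, with probability $1-\delta$, in total time $\mathcal O(M^2\log(M/\delta)\log^2(1/\epsilon)/\epsilon)$. It uses forward evolution and $n$ ancillas, needs no substantial post-processing, and tolerates state-preparation-and-measurement (SPAM) errors. A second theorem dispenses with the ancillas at the cost of a higher power of $M$.

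We know of three routes to such a result.

- **Reshaping.** Ref. [1] cancels known terms by Trotterization and finds new ones by Bell sampling. It then singles out each candidate by randomized Hamiltonian reshaping and measures it by robust frequency estimation. Sinha and Tong [7] sharpened the analysis to $\widetilde{\mathcal O}(M/\epsilon)$.
- **Isolation.** Abbas et al. [8] reach $\widetilde{\mathcal O}(M/\epsilon)$ by finding the support through Valiant–Vazirani isolation, Trotterization and Bell sampling at random times. They then isolate each candidate again and run a single-parameter learner.
- **Tomography.** Shin, Lee and Oh [9], whose aim is to avoid short queries, repeatedly halve the error of an estimate. Apart from their long-time machinery, each round uses a product-formula bound, sparse pure-state tomography and a truncation step.

In this work we show that reshaping, isolation, frequency estimation, tomography and Trotter error bounds can all be omitted. There is no separate stage for learning the structure, and no term is ever measured on its own. Bell sampling alone gives the magnitudes of all residual coefficients, and magnitudes suffice because every real number satisfies

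$$
r=|r|-\big|\,r-|r|\,\big|. \tag{2}
$$

Several ingredients come from earlier work. Halving a residual while doubling the evolution time is the bootstrap of Refs. [3, 10], also used in Refs. [4, 5, 9]. Ref. [4] showed that its query duration can be independent of $\epsilon$. Bell sampling of a unitary goes back to Ref. [11], and our norm inequality is a compact form of the term counting in Appendix C of Ref. [1].

The closest precedent for Eq. (2) is Algorithm 2 of Ref. [8], which finds the sign of one *isolated* coefficient by shifting it by its estimated magnitude and sampling again. Our contribution is that such a shift can be applied to all coefficients at once, with nothing isolated, and then constitutes the entire algorithm. We also use soft thresholding [12] and the square-root form of the binomial tail bound [13]. The experiments in the ancilla-free version follow Zhou and Gong [14].

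## II. The learning protocol

As in Ref. [1], the learner knows $M$ and may interleave queries to $e^{-iHt}$, $t>0$, with known gates on a fault-tolerant quantum computer. The total experimental time $T$ is the sum of all query durations.

**Result 1** (Informal version of Theorem 1). *Using $n$ Bell pairs per experiment, all coefficients of $H$ can be learned to error $\epsilon$ in time $T=\mathcal O(M\log(M/\delta)/\epsilon)$. The algorithm only counts outcomes, and it is robust to SPAM errors.*

**Result 2** (Informal version of Theorem 2). *With product inputs, single-qubit measurements and no ancillas, time $\mathcal O(M^3\log(M/\delta)/\epsilon)$ suffices.*

Both bounds are within those of Ref. [1]. Time $\widetilde{\mathcal O}(M/\epsilon)$ was already known [7, 8], so the point of Result 1 is its proof, which is given in full in Appendices C and D.

Throughout, we fix

$$
c=\frac1{600},\qquad \tau=\frac cM,\qquad \gamma=\frac{\tau}{24},\qquad
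N(\beta)=\Big\lceil \frac{9}{\gamma^{2}}\ln\frac{20}{\gamma^2\beta}\Big\rceil .
$$

Here $\tau$ is the duration of every query, $\gamma$ is the allowance for each source of error, and $N(\beta)$ is the number of repetitions at failure probability $\beta$.

### A. Magnitude-learning algorithm

Let $\hat H$ be the current estimate, and suppose that the residual $R=H-\hat H$ has coefficients $R_P$ of size $\mathcal O(1/m)$. Alternating $m$ queries with the known gate $e^{i\tau\hat H}$ produces

$$
V=\big(e^{i\tau\hat H}e^{-i\tau H}\big)^m, \tag{3}
$$

which is close to $I-im\tau R$ in every Pauli coefficient. Bell sampling therefore returns a string $P\ne I$ with probability about $(m\tau R_P)^2$.

> **Algorithm 1: Magnitude-learning subroutine $\mathcal A(\hat H,m,\beta)$**
>
> 1. Repeat $N(\beta)$ times: prepare $n$ Bell pairs, apply $V$ to the system halves, and measure in the Bell basis.
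> 2. Let $f(P)$ be the fraction of runs with outcome $P$. Return $A=\sum_{P\neq I}A_PP$, where
> $$A_P=\frac{\max\{0,\sqrt{f(P)}-3\gamma\}}{m\tau}. \tag{4}$$

Only observed strings contribute to $A$. Subtracting $3\gamma$ makes $A_P$ an underestimate of $|R_P|$ with high probability, so no string outside $\mathcal S$ enters the estimate.

### B. Hierarchical learning

Consider the single-qubit example $H=0.8X-0.5Z$ with $\hat H=0$, and ignore estimation errors. A first call returns $0.8X+0.5Z$. Adding it to $\hat H$ leaves the residual $-Z$. A second call returns $Z$, and subtracting it gives $\hat H=H$.

In general, the first update leaves no positive residual coefficient, so the sign of the second update is known in advance. With estimation errors, the two updates still halve the residual.

> **Algorithm 2: Ansatz-free Hamiltonian learning**
>
> Set $\hat H=0$ and $J=\lceil\log_2(2/\epsilon)\rceil$.
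>
> For $j=0,\dots,J-1$, with $\beta_j=\delta/(4(J-j)^2)$:
>
> 1. $\hat H\gets\hat H+\mathcal A(\hat H,2^j,\beta_j)$
> 2. $\hat H\gets\hat H-\mathcal A(\hat H,2^j,\beta_j)$
>
> Return $\hat H$.

### C. Total time complexity analysis

Level $j$ runs $\mathcal O(M^2\log(M/\beta_j))$ experiments of duration $2^j\tau=\mathcal O(2^j/M)$. The last levels dominate the sum, which is $\mathcal O(M\log(M/\delta)/\epsilon)$. Each experiment contains fewer than $2/\epsilon$ controls. This is the order in $\epsilon$ required by the control–time trade-off of Ref. [1], a separate result that we neither use nor reprove.

## III. Outlook

The protocol runs $\widetilde{\mathcal O}(M^2\log(1/\epsilon))$ experiments, as in Ref. [1], whereas isolation needs only $\widetilde{\mathcal O}(M\log(1/\epsilon))$ [8]. Its query duration is of order $1/M$, whereas local Hamiltonians can be learned with a step close to the inverse operator norm [15]. It would be interesting to obtain either improvement from histograms alone.

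## Appendix A: Notations

For an $n$-qubit operator $O$, write $O=\sum_PO_PP$ with $O_P=2^{-n}\operatorname{tr}(PO)$. We say that $O$ is *supported in* $\mathcal S$ if $O_P=0$ for all $P\notin\mathcal S$. We use the coefficient norms

$$
\|O\|_1=\sum_P|O_P|,\qquad \|O\|_\infty=\max_P|O_P| .
$$

Multiplication by a Pauli string permutes coefficients up to phases. The triangle inequality therefore gives

$$
\|O'OO''\|_q\le\|O'\|_1\,\|O\|_q\,\|O''\|_1,\qquad q\in\{1,\infty\}. \tag{5}
$$

Let $|\Phi\rangle$ denote $n$ Bell pairs. The states $|P\rangle=(P\otimes I)|\Phi\rangle$ form the Bell basis, and $(V\otimes I)|\Phi\rangle=\sum_PV_P|P\rangle$. Ideal Bell sampling thus returns $P$ with probability $|V_P|^2$.

We use the SPAM model of Ref. [1]. In each independent run, a channel $\mathcal E_{\rm prep}$ follows the preparation and a channel $\mathcal E_{\rm meas}$ precedes the measurement, with

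$$
\|\mathcal E_{\rm prep}-\mathcal I\|_\diamond+\|\mathcal E_{\rm meas}-\mathcal I\|_\diamond\le\varepsilon_{\rm SPAM}.
$$

Such noise changes the probability of any event by at most $\varepsilon_{\rm SPAM}/2$. We put $c_0=(c/24)^2$, so that $\gamma^2=c_0/M^2$.

## Appendix B: Main results and proof ideas

In both theorems, $H$ is as in Eq. (1), $\epsilon,\delta\in(0,1/2]$, and $\varepsilon_{\rm SPAM}\le c_0/M^2$.

**Theorem 1** (Two-copy learning). *Algorithm 2 uses only forward evolution under $H$ and a quantum computer with $n$ ancillas. With probability at least $1-\delta$, its output is supported in $\mathcal S$ and satisfies $\|\hat H-H\|_\infty<\epsilon$. Its total evolution time is*

$$
T=\mathcal O\!\left(\frac{M\log(M/\delta)}{\epsilon}\right).
$$

*Its post-processing consists of counting outcomes and applying Eq. (4).*

**Theorem 2** (Single-copy learning). *The same guarantee on the output can be achieved with product inputs, single-qubit measurements and no ancillas, in total evolution time $\mathcal O(M^3\log(M/\delta)/\epsilon)$. Post-processing is linear in the length of the measurement record, which is $\mathcal O(nM^4J\log(MJ/\delta))$ with $J=\lceil\log_2(2/\epsilon)\rceil$.*

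The SPAM tolerance has the order proved in Ref. [1], whose Lemma 3 subtracts $\varepsilon_{\rm SPAM}$ from a sampling probability of order $M^{-2}$. Appendix F, which the theorems do not need, raises the tolerance in Theorem 1 to a constant when $M\le2^n$.

In Theorem 2, the $J$ inside the logarithm pays for a union bound over levels. Ref. [1] obtains its post-processing bound $\mathcal O(nM^5J\log(Mn/\delta))$ with failure probability $\delta$ per level. Under that convention, ours is $\mathcal O(nM^4J\log(M/\delta))$.

**The main ideas.** Lemma 1 linearizes $V$ coefficient by coefficient. Lemma 2 shows that the square root of a histogram is uniformly accurate, however many outcomes there are. Together they give the guarantee for Algorithm 1, and an approximate form of Eq. (2) closes the induction.

The only property of the noise that we use is that it moves probabilities by at most $\gamma^2$. This leaves room to implement each known gate $e^{i\tau\hat H}$ with operator-norm error $\gamma^2/(2m)$.

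## Appendix C: Hamiltonian magnitude learning

For an integer $m\ge1$, call a Hermitian operator $\hat H$ *$m$-admissible* if it is supported in $\mathcal S$ and $R=H-\hat H$ satisfies $\|R\|_\infty\le2/m$.

### 1. Expansion of the interleaved evolution

**Lemma 1.** *If $\hat H$ is $m$-admissible, the unitary in Eq. (3) satisfies*

$$
\|V-I+im\tau R\|_\infty\le\gamma\qquad\text{and}\qquad\|V-I\|_1\le4c .
$$

*Proof.* We have $\|H\|_1\le M$ and $\|R\|_1\le2M/m$, hence $\|\hat H\|_1\le3M$. Differentiating $e^{is\hat H}e^{-isH}$ gives

$$
D:=e^{i\tau\hat H}e^{-i\tau H}-I=-i\int_0^\tau e^{is\hat H}\,R\,e^{-isH}\,ds .
$$

Expand both exponentials and apply Eq. (5). For $q\in\{1,\infty\}$,

$$
\|D+i\tau R\|_q\le(e^{4c}-1)\,\tau\|R\|_q\le5c\,\tau\|R\|_q .
$$

In particular, $\|D\|_\infty\le3\tau/m$ and $\|D\|_1\le3c/m$. For $0\le k\le m$, the binomial theorem now gives

$$
\|(I+D)^k-I\|_1\le e^{3c}-1\le4c .
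$$

The case $k=m$ is the second claim. For the first, telescope $V=(I+D)^m$ to obtain

$$
V-I+im\tau R=m(D+i\tau R)+D\sum_{k=0}^{m-1}\big[(I+D)^k-I\big].
$$

By Eq. (5), the right side has $\|\cdot\|_\infty$-norm at most $10c\tau+12c\tau\le\gamma$. ∎

### 2. Square roots of a histogram

We use the Chernoff–Hoeffding bound [16]. If $f$ is the mean of $N$ independent Bernoulli($p$) variables, then $e^{-N\,\mathrm{KL}(a\|p)}$ bounds $\Pr[f\ge a]$ for $a\ge p$, and bounds $\Pr[f\le a]$ for $a\le p$. The binary relative entropy dominates the squared Hellinger distance, so $\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2$. Hence

$$
\Pr\big[\,|\sqrt f-\sqrt p\,|\ge\theta\,\big]\le2e^{-N\theta^2}. \tag{6}
$$

**Lemma 2.** *Let $f$ be the empirical distribution of $N(\beta)$ independent samples from a distribution $p$ on any finite set. With probability at least $1-\beta$, every outcome $x$ satisfies $|\sqrt{f(x)}-\sqrt{p(x)}|\le\gamma$.*

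*Proof.* Put $\theta=\gamma/3$. Give each outcome of probability at least $\theta^2$ its own cell. Pack the others greedily into cells of probability below $2\theta^2$, all but at most one of which have probability at least $\theta^2$. There are at most $\theta^{-2}+1\le10/\gamma^2$ cells.

By Eq. (6) and a union bound, $|\sqrt{f(C)}-\sqrt{p(C)}|\le\theta$ holds for every cell $C$, except with probability $20\gamma^{-2}e^{-N(\beta)\theta^2}\le\beta$. This settles the outcomes with their own cell. For any other outcome, both $\sqrt{f(x)}$ and $\sqrt{p(x)}$ lie in $[0,(\sqrt2+1)\theta]\subset[0,\gamma]$. ∎

### 3. Bell sampling with SPAM error

**Lemma 3.** *If $\hat H$ is $m$-admissible, then with probability at least $1-\beta$ the output of $\mathcal A(\hat H,m,\beta)$ satisfies*

$$
\max\Big\{0,\ |R_P|-\frac1{4m}\Big\}\le A_P\le|R_P|\qquad\text{for all }P. \tag{7}
$$

*In particular, $A$ is then supported in $\mathcal S$.*

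*Proof.* For $P=I$ we have $A_I=R_I=0$. For $P\ne I$, let $p(P)$ be the actual probability of outcome $P$, and consider the four numbers

$$
m\tau|R_P|,\qquad |V_P|,\qquad\sqrt{p(P)},\qquad\sqrt{f(P)} .
$$

The first two differ by at most $\gamma$, by Lemma 1. So do the middle two, because their squares differ by at most $\gamma^2$. By Lemma 2, so do the last two, for all $P$ simultaneously, with probability at least $1-\beta$.

Therefore $\sqrt{f(P)}-3\gamma$ lies between $m\tau|R_P|-6\gamma$ and $m\tau|R_P|$. Since $6\gamma=\tau/4$, Eq. (4) gives Eq. (7). ∎

## Appendix D: Hierarchical learning and total evolution time complexity

*Proof of Theorem 1.* Say that a call *succeeds* if its output satisfies Eq. (7). We claim that, as long as all calls succeed, after $j$ levels $\hat H$ is supported in $\mathcal S$ and $\|H-\hat H\|_\infty\le2^{-j}$. This holds for $j=0$.

Assume it for $j$ and put $m=2^j$, so that the next call has an admissible input. Successful calls preserve the support condition. Fix $P$, let $r$ be its current residual coefficient, and let $a$ and $b$ be its coefficients in the next two outputs.

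After the first update, the residual coefficient is $u=r-a$. By Eq. (7),

$$
|u|\le2|r|\le\frac2m,\qquad u\le|r|-a\le\frac1{4m}.
$$

The first bound shows that the second call also has an admissible input. After the second update, the residual coefficient is $u+b$. Using Eq. (7) again,

$$
-\frac1{4m}\ \le\ u+|u|-\frac1{4m}\ \le\ u+b\ \le\ u+|u|\ \le\ \frac1{2m}.
$$

This proves the claim, and the final error is at most $2^{-J}<\epsilon$.

Each call uses fresh samples. By Lemma 3, a call at level $j$ fails with probability at most $\beta_j$, given that all earlier calls succeeded. The total failure probability is thus at most

$$
2\sum_{j=0}^{J-1}\beta_j\le\frac\delta2\sum_{k\ge1}\frac1{k^2}<\delta .
$$

Finally, $\tau N(\beta)=\mathcal O(M\log(M/\beta))$ and $2^J<4/\epsilon$. Substituting $k=J-j$ gives

$$
T=2\sum_{j=0}^{J-1}2^j\tau N(\beta_j)
=\mathcal O\Big(\frac M\epsilon\sum_{k\ge1}2^{-k}\log\frac{Mk}{\delta}\Big)
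=\mathcal O\Big(\frac{M\log(M/\delta)}{\epsilon}\Big). \qquad ∎
$$

## Appendix E: Single-copy approach with product-state inputs

The induction in Appendix D uses Algorithm 1 only through Eq. (7). It therefore suffices to obtain that guarantee without ancillas. We do so with the bit-flip and Pauli-correlation experiments used in Ref. [14], applied to $V$.

*Proof of Theorem 2.* Let $\hat H$ be $m$-admissible and put $E=V-I$. Lemma 1 gives $\|E\|_\infty\le3\tau$ and

$$
\|E\|_\infty\|E\|_1\le12c\tau\le\gamma. \tag{8}
$$

*Candidates.* Label each Pauli string by the pair $x,z\in\{0,1\}^n$ for which $P\propto X^xZ^z$. Prepare a uniformly random computational basis state, apply $V$, measure in the same basis, and record which bits flipped. By Parseval's identity, the pattern $x$ has ideal probability $\sum_z|V_{(x,z)}|^2$. The same experiment in the Hadamard basis gives the pattern $z$ with ideal probability $\sum_x|V_{(x,z)}|^2$.

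Run each experiment $N(\beta/3)$ times. By Lemma 2 and the noise bound, except with probability $2\beta/3$, the square root of every frequency is within $2\gamma$ of its ideal value. Assume that this holds. For each basis, list the zero pattern and all patterns with $\sqrt f>3\gamma$. Call $P\ne I$ a *candidate* if its $x$ is on the first list and its $z$ is on the second.

A non-candidate $P\neq I$ has $|V_P|\le5\gamma$, so $m\tau|R_P|\le6\gamma$ by Lemma 1. Setting $A_P=0$ then satisfies Eq. (7).

Each listed nonzero pattern has ideal probability above $\gamma^2$. By Eq. (8), the nonzero patterns have total ideal probability at most $\sum_{P}|E_P|^2\le\gamma$. Hence each list has at most $L=1+1/\gamma=\mathcal O(M)$ entries. If a list is longer, the subroutine returns zero, so that its cost is always bounded.

*Magnitudes.* For each candidate $P$, choose a Pauli string $Q$ that anticommutes with it. Then $B=-iPQ$ is a Pauli string up to sign, and $[Q,B]=2iP$. Prepare a uniformly random member of a product eigenbasis of $Q$, apply $V$, and measure $B$ qubit by qubit. The product of the input and output eigenvalues has ideal mean $2^{-n}\operatorname{tr}(BVQV^\dagger)$.

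With $F=E+im\tau R$, we have

$$
VQV^\dagger=Q-im\tau[R,Q]+FQ+QF^\dagger+EQE^\dagger .
$$

The first term contributes zero to the mean, and the second contributes $2m\tau R_P$. Each of the other three contributes at most $\gamma$ in absolute value, by Lemma 1 and Eqs. (5) and (8). Noise shifts the mean by at most $2\gamma^2\le\gamma$.

Let $g_P$ be the average over $N(\beta')$ runs, where $\beta'=\beta/(3L^2)$. By Hoeffding's inequality for $\pm1$ variables [16], $g_P$ is within $2\gamma$ of its mean except with probability $2e^{-2N(\beta')\gamma^2}\le\beta'$. Thus, except with probability $\beta/3$, every candidate satisfies

$$
\big|\,\tfrac12|g_P|-m\tau|R_P|\,\big|\le3\gamma .
$$

Using $|g_P|/2$ in place of $\sqrt{f(P)}$ in Eq. (4) gives Eq. (7), with total failure probability at most $\beta$.

*Complexity.* A call now consists of $\mathcal O(M^4\log(M/\beta))$ runs, each with evolution time $m\tau$ and $\mathcal O(n)$ classical work. Summing over the levels as in Appendix D gives the stated bounds. ∎

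## Appendix F: Constant SPAM error

Twirling, as in randomized benchmarking [17], spreads the noise evenly over the $4^n$ outcomes.

**Proposition.** *If $M\le2^n$, then Theorem 1 holds for all $\varepsilon_{\rm SPAM}\le c_0$, provided two random Clifford circuits are added to each run.*

*Proof.* Label the Bell basis by $y\in\mathbb F_2^{2n}$, with $|\Phi\rangle$ labelled by $0$. After the preparation, apply the signs $(-1)^{w\cdot y}$ for a uniformly random $w$, followed by a uniformly random linear bijection of the labels. Before the measurement, apply fresh random signs and a uniformly random affine bijection $h$. Apply $h^{-1}$ to the recorded label.

The signs erase off-diagonal entries in the Bell basis. Linear bijections act transitively on nonzero labels, so the prepared state is

$$
(1-\eta_1)|\Phi\rangle\langle\Phi|+\eta_1I/4^n .
$$

Affine bijections act transitively on ordered pairs of distinct labels. The measurement is therefore ideal, except that with some probability $\eta_2$ its result is replaced by a uniform label.

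Each $\eta_i$ is $4^n/(4^n-1)\le4/3$ times the corresponding probability of a wrong label, so $\eta_1+\eta_2\le\varepsilon_{\rm SPAM}$. It follows that

$$
p(P)=(1-\eta)|V_P|^2+\eta\,4^{-n}\qquad\text{for some }0\le\eta\le c_0 .
$$

For $P\ne I$, both $|V_P|^2\le9\tau^2$ and $4^{-n}$ are at most $M^{-2}$. Hence $\big|p(P)-|V_P|^2\big|\le c_0/M^2=\gamma^2$, which is all that Lemma 3 requires. ∎
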